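\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{How close can distance-based sensitivity indices be to Sobol indices?}
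\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general metric space sensitivity indices of Gamboa, Klein, Lagnoux and Moreno use test functions parameterized by $m$ independent copies of the output. We study the test functions that depend only on distances. For outputs in $\R^k$ with nonsingular covariance and $3\leq m\leq k$, we construct a family whose total index always lies between $c\,(m/k)\tau^2$ and $C\sqrt{k/m}\,\tau$, where $\tau$ is the total Sobol index. For $m\leq k/4$, no distance-based family improves either bound by more than a constant factor. In an infinite-dimensional Hilbert space and for each $m$, a single code makes all these families reverse the Sobol ranking of two inputs. The factor $\sqrt{k/m}$ already occurs in linear Gaussian models for all families with kurtosis at most $3^m$. Keeping this factor bounded over linear Gaussian models, while the U-statistic estimating the denominator has relative variance at most one, requires a number of calls to the code exponential in $k/m$.
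\end{abstract}

\section{Introduction}

Computer codes often return a curve, a field or a matrix, and their users need to know which inputs drive this output. Global sensitivity analysis addresses the question by modelling the inputs as random variables and attaching an index to each group of them.

For a real output, the reference tools are the Sobol indices \cite{sobol1993}. The total Sobol index of a group is proportional to the mean squared error made by fixing this group at a random value \cite{sobol2007}, so it tells which inputs may be frozen. An extension to vector outputs was proposed in \cite{lamboni}. In \cite{GJKL14}, it is extended to Hilbert spaces and singled out, among ratios of weighted traces, by its invariance under isometries.

Another line of work applies the Hoeffding decomposition to test functions of the output: indicators of orthants in \cite{GKL18}, and indicators of geodesic balls in \cite{FGM}. Gamboa, Klein, Lagnoux and Moreno \cite{GKLM} unify these constructions. Their test functions are parameterized by $m$ points of the output space, which we call \emph{anchors}, drawn from the law of the output. They prove a central limit theorem for a U-statistic estimator that uses $2N$ calls to the code, whatever $m$ is. The framework was later extended to other laws for the parameters \cite{FKL} and to rank-based estimation \cite{GGKL}. A parallel theory based on kernels is developed in \cite{DV}.

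The scalar Sobol index belongs to this framework, while the vector one is obtained in \cite{GKLM} only by extending the definition. Both use the linear structure of the output space. In a bare metric space, a test function has nothing but distances to work with, and the two applications of \cite{GKLM} use test functions of this kind. It is thus natural to ask how much of the Sobol index they can retain, and what is gained by increasing $m$. The closest results we know are the characterization of \cite{GJKL14}, which concerns weight matrices independent of the code, and the high-dimensional expansions of particular distance and kernel statistics in \cite{CZ,ZZYS}. We know of no earlier bound that covers all the test functions with $m$ anchors.

Here we answer the question up to absolute constants. Write $\tau$ for a total Sobol index and $\tau(T)$ for the total index given by a distance-based family $T$. For outputs in $\R^k$ with nonsingular covariance and $3\leq m\leq k/4$, the best possible guarantee is
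\begin{equation}\label{eq:envelope}
c\,\frac mk\,\tau^2\;\leq\;\tau(T)\;\leq\;C\min\Big(1,\sqrt{\frac km}\,\tau\Big).
\end{equation}
Both sides are sharp for every $\tau\leq 1/4$, on codes that do not depend on $T$, and one explicit family satisfies both. Thus a bounded distortion requires a number of anchors proportional to the dimension. Exact equality is possible if and only if $m\geq k+1$. We also show that the inflation occurs in linear Gaussian models unless the test functions have a very large kurtosis, and we deduce a lower bound on the number of calls for the estimator of \cite{GKLM}.

Section \ref{sec:setting} introduces the indices. Section \ref{sec:main} proves \eqref{eq:envelope} and its optimality. Section \ref{sec:appli} treats linear Gaussian models, the ball and lens indices, and the cost of estimation. Section \ref{sec:concl} concludes.

\section{General setting}\label{sec:setting}

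\subsection{The total sensitivity indices}

Let $Z=f(X_1,\dots,X_p)$, where the inputs are independent and $f$ takes its values in a separable metric space $(\mathcal X,d)$. By a \emph{code} we mean $f$ together with the laws of its inputs. For $\bu\subset\{1,\dots,p\}$, we write $X_{\bu}=(X_i)_{i\in\bu}$ and denote by $\sim\bu$ the complement of $\bu$.

A \emph{family with $m$ anchors} is a Borel map $(a,x)\mapsto T_a(x)$ from $\mathcal X^m\times\mathcal X$ to $\R$. Inside expectations, $a=(a_1,\dots,a_m)$ consists of independent copies of $Z$, independent of the inputs. The family is \emph{admissible} for the code if $T_a(Z)$ is square integrable and
\[
D_T=\E\big[\Var(T_a(Z)\mid a)\big]>0 .
\]
The index of \cite{GKLM} and the associated total index are then
\[
S^{\bu}_{2,GMS}=\frac{\E\big[\Var(\E[T_a(Z)\mid a,X_{\bu}]\mid a)\big]}{D_T},
\qquad
\tau_{\bu}(T)=1-S^{\sim\bu}_{2,GMS}=\frac{\E\big[\Var(T_a(Z)\mid a,X_{\sim\bu})\big]}{D_T}.
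\]
Let $Z'$ be an independent copy of $Z$, and let $Z^{\sim\bu}$ be the output obtained by keeping $X_{\sim\bu}$ and redrawing $X_{\bu}$. When $0<\E[d(Z,Z')^2]<\infty$, we set
\[
\tau_{\bu}=\frac{\E[d(Z,Z^{\sim\bu})^2]}{\E[d(Z,Z')^2]}.
\]
In a Hilbert space, $\tau_{\bu}=\tr\Delta_{\bu}/\tr\Sigma$, where $\Sigma=\Cov(Z)$ and $\Delta_{\bu}=\E[\Cov(Z\mid X_{\sim\bu})]$. This is the total Sobol index of \cite{GJKL14,lamboni}.

\subsection{Distance-based test functions}

\begin{definition}
A family is \emph{distance-based} if $T_a(x)$ is a Borel function of the matrix of pairwise distances of $(a_1,\dots,a_m,x)$.
\end{definition}

The space $\R^k$ is always Euclidean. There, a distance matrix determines a tuple up to an isometry, and Gram--Schmidt orthonormalization gives a Borel choice of representative. Hence a family on $\R^k$ is distance-based if and only if it is invariant when the same isometry is applied to all of its arguments.

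\paragraph{Particular examples}
\begin{enumerate}
\item The \emph{ball} family $T_a(x)=\ind_{\{d(a_1,x)\leq d(a_1,a_2)\}}$ is used in \cite{GKLM} for a plume model.
\item The \emph{lens} family $T_a(x)=\ind_{\{\max(d(a_1,x),d(a_2,x))\leq d(a_1,a_2)\}}$ is used there for a partial differential equation.
\item In $\R^k$, let $T_a(x)=\langle v(a),x-a_m\rangle$, where $v$ is invariant under translations and commutes with orthogonal maps. Then
\begin{equation}\label{eq:linear}
\tau_{\bu}(T)=\frac{\tr(K\Delta_{\bu})}{\tr(K\Sigma)},\qquad K=\E[v(a)v(a)^\top].
\end{equation}
\end{enumerate}
The orthants of \cite{GKL18} use coordinates, and our results do not cover them.

\section{Comparison with the Sobol indices}\label{sec:main}

\subsection{Limits common to all families}

We start with an output supported on equidistant points. A test function can tell such points apart only when they appear among the anchors. We show that this forces it to overweight the most likely ones, even if it exploits repetitions among the anchors.

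Suppose that $\mathcal X$ contains $r+\ell$ distinct equidistant points, with $r>m\geq1$ and $\ell\geq2$. Split them into a set $H$ of size $r$ and a set $L$ of size $\ell$. Take $w\in[r/(r+\ell),1)$, and let $\mu$ give mass $\alpha=w/r$ to each point of $H$ and mass $\beta=(1-w)/\ell$ to each point of $L$. Notice that $\alpha\geq\beta$.

Let $X_1$ be uniform on $H$, let $X_2$ be uniform on $L$, and let $X_3=(Y,\epsilon)$, where $Y\sim\mu$ and $\epsilon$ is an independent Bernoulli variable with parameter $\theta$. We consider
\begin{equation}\label{eq:code}
Z=\begin{cases}
X_1&\text{if }\epsilon=1\text{ and }Y\in H,\\
X_2&\text{if }\epsilon=1\text{ and }Y\in L,\\
Y&\text{if }\epsilon=0 .
\end{cases}
\end{equation}
The law of $Z$ is $\mu$, and
\[
\tau_1=\frac{\theta w(1-1/r)}{\P(Z\neq Z')},\qquad
\tau_2=\frac{\theta(1-w)(1-1/\ell)}{\P(Z\neq Z')}.
\]
Since $\P(Z=Z')\leq\alpha\leq1/r$, we get
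\begin{equation}\label{eq:sobolcode}
\theta w/2\leq\tau_1\leq\theta w,\qquad \tau_2\geq\theta(1-w)(1-1/\ell).
\end{equation}

\begin{lemma}\label{lem:simplex}
Set $\delta=m/r$ and $R=\dfrac{r}{(1-\delta)\ell}\Big(\dfrac{1-w}{w}\Big)^2$. For the code \eqref{eq:code}, every admissible distance-based family with $m$ anchors satisfies
\[
\tau_1(T)\geq\theta\,\frac{1-\delta}{1+R},\qquad \tau_2(T)\leq\theta\,\frac{R}{1-\delta}.
\]
\end{lemma}

\begin{proof}
Given $a$, the function $T_a$ takes a common value at all the points of $H\cup L$ that are not anchors. Let $g_a$ be $T_a$ minus this value, and define
\[
Q_H=\frac1r\sum_{x\in H}\E[g_a(x)^2],\qquad Q_L=\frac1\ell\sum_{x\in L}\E[g_a(x)^2].
\]
The equalities between anchors define a partition of $\{1,\dots,m\}$. If $x$ is an anchor, then $g_a(x)$ depends only on this partition and on its block $\{i:a_i=x\}$. Otherwise $g_a(x)=0$.

Expand $rQ_H$ and $\ell Q_L$ as sums over a partition, a distinguished block, and distinct locations for the other blocks. If the distinguished block has size $n\geq1$, summing over its location gives a factor of at least $(r-m)\alpha^n$ in $rQ_H$, and of at most $\ell\beta^n$ in $\ell Q_L$. The remaining factors are nonnegative and identical in the two sums. As $\alpha\geq\beta$, we obtain $Q_H\geq(1-\delta)(\alpha/\beta)Q_L$, that is,
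\begin{equation}\label{eq:QHQL}
(1-w)Q_L\leq R\,wQ_H .
\end{equation}

Set $V_i=\E[\Var(g_a(X_i)\mid a)]$ for $i=1,2$. Since $g_a$ is nonzero at no more than $m$ points, the Cauchy--Schwarz inequality gives $\E[g_a(X_1)\mid a]^2\leq\delta\,\E[g_a(X_1)^2\mid a]$. Hence $V_1\geq(1-\delta)Q_H$, while $V_2\leq Q_L$. By the law of total variance and \eqref{eq:QHQL},
\[
(1-\delta)wQ_H\leq wV_1\leq D_T\leq wQ_H+(1-w)Q_L\leq(1+R)wQ_H .
\]
The result follows from $\tau_1(T)=\theta wV_1/D_T$ and $\tau_2(T)=\theta(1-w)V_2/D_T$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume that $\mathcal X$ contains $k+1$ equidistant points, as $\R^k$ does. Let $1\leq m\leq k/4$ and $0<s\leq1/4$.
\begin{enumerate}
\item[(i)] There is a code with $\tau_1=s$ for which every admissible distance-based family with $m$ anchors satisfies
\[
\tau_1(T)\geq\frac1{36}\min\Big(1,\sqrt{\frac km}\,s\Big).
\]
\item[(ii)] There is a code with $\tau_2=s$ for which every such family satisfies
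\[
\tau_2(T)\leq256\,\frac mk\,s^2 .
\]
\end{enumerate}
When $\mathcal X=\R^k$, both outputs are bounded and have nonsingular covariance.
\end{theorem}

\begin{proof}
Use \eqref{eq:code} with $r=2m$ and $\ell=k+1-2m\geq k/2$. Set $\rho=\sqrt{m/k}\leq1/2$. Then $\delta=1/2$, $r/(r+\ell)\leq2\rho^2\leq\rho$, and $R\leq8\rho^2(1-w)^2/w^2$.

For (i), take $w=\max(\rho,2s)$, so that $R\leq8$. By \eqref{eq:sobolcode}, there is $\theta\in[s/w,1]$ such that $\tau_1=s$. Lemma \ref{lem:simplex} gives $\tau_1(T)\geq\theta/18\geq\min(s/\rho,1/2)/18$.

For (ii), take $w=1-2s\geq1/2$. By \eqref{eq:sobolcode}, there is $\theta\leq1$ such that $\tau_2=s$. Here $R\leq128\rho^2s^2$, and Lemma \ref{lem:simplex} gives $\tau_2(T)\leq2R$.

In $\R^k$, both laws charge every vertex of a nondegenerate simplex, which proves the last claim.
\end{proof}

For functional outputs, the two rankings can be opposite.

\begin{corollary}\label{cor:hilbert}
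Let $\mathcal X$ be an infinite-dimensional separable Hilbert space, $m\geq1$ and $0<\varepsilon<1$. There is a code with finitely many output values such that every admissible distance-based family with $m$ anchors satisfies
\[
\tau_1\leq\varepsilon,\quad\tau_2\geq1-\varepsilon,\qquad\text{whereas}\qquad
\tau_1(T)\geq1-\varepsilon,\quad\tau_2(T)\leq\varepsilon .
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:code} on an orthonormal set, with $\theta=1$, $w=\varepsilon/2$ and $r=\lceil2m/\varepsilon\rceil$. As $\ell\to\infty$ we have $R\to0$. Conclude with \eqref{eq:sobolcode} and Lemma \ref{lem:simplex}.
\end{proof}

\subsection{An optimal family of test functions}\label{ssec:optimal}

We now build a family of the form \eqref{eq:linear} that matches Theorem \ref{th:lower}. We use volume sampling \cite{DRVW}, in the version of \cite{DWH} where an i.i.d.\ sample is weighted by a Gram determinant. On its own, volume sampling favors the leading principal components. We therefore add a second weight, under which these components tend to be captured by some of the anchors and then projected out.

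Assume that $\Sigma$ is finite and nonsingular. For the analysis, we work in an orthonormal basis $(e_j)$ in which $\Sigma=\diag(\lambda_1,\dots,\lambda_k)$, with $\lambda_1\geq\dots\geq\lambda_k>0$. Write $\lambda^I=\prod_{j\in I}\lambda_j$. For $s+t\leq k$, set
\[
G(s,t)=\sum_{|I|=s,\ |J|=t,\ I\cap J=\emptyset}\lambda^I(\lambda^J)^2,
\]
and let $\P_{s,t}$ be the law that gives mass $\lambda^I(\lambda^J)^2/G(s,t)$ to the pair $(I,J)$.

For matrices $A$ and $B$ with $k$ rows, let $\Pi_A$ be the orthogonal projector onto the column space $\Span A$, and let $\Pi_{A,B}$ be the one onto $\Span A\cap(\Span B)^\perp$. Define
\[
W(A,B)=\det(A^\top A)\det(B^\top\Pi_AB),
\]
an empty determinant being equal to $1$. The case $t=0$ of the next lemma is the usual volume sampling identity.

\begin{lemma}\label{lem:volume}
Let $A$ and $B$ have $s+t$ and $t$ columns, all i.i.d.\ with second moment matrix $\Sigma$. Then $\E[W(A,B)]=(s+t)!\,t!\,G(s,t)$ and
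\[
\E[W(A,B)\Pi_{A,B}]=\E[W(A,B)]\,\diag\big(\P_{s,t}(j\in I)\big)_{1\leq j\leq k}.
\]
\end{lemma}

\begin{proof}
Let $\wedge A$ be the exterior product of the columns of $A$, and let $\iota_\psi$ be the adjoint of the map $\chi\mapsto\psi\wedge\chi$. In any orthonormal basis, $\iota_{e_J}e_U=\pm e_{U\setminus J}$ if $J\subset U$, and $\iota_{e_J}e_U=0$ otherwise. We claim that
\begin{equation}\label{eq:wedge}
W(A,B)=\|\iota_{\wedge B}(\wedge A)\|^2,\qquad
W(A,B)\,|\Pi_{A,B}x|^2=\|\iota_{(\wedge B)\wedge x}(\wedge A)\|^2 .
\end{equation}
All four terms vanish if the columns of $A$ are dependent. Otherwise, in an orthonormal basis that begins with a basis of $\Span A$, the first identity is the Cauchy--Binet formula. It holds for any number of columns of $B$. Moreover, the range of $\Pi_{A,B}$ is the orthogonal complement of $\Span(\Pi_AB)$ in $\Span A$. The base times height formula for Gram determinants thus gives $W(A,[B,x])=W(A,B)|\Pi_{A,B}x|^2$, whence the second identity.

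Return to the eigenbasis. The coordinates of $\wedge A$ are the minors $\det A_U$. The Leibniz formula and independence give
\[
\E[\det A_U\det A_{U'}]=(s+t)!\det\Sigma_{U,U'}=(s+t)!\,\lambda^U\ind_{\{U=U'\}},
\]
and similarly for $B$. Expanding \eqref{eq:wedge} by bilinearity, we obtain
\[
\E\big[W(A,B)|\Pi_{A,B}x|^2\big]=(s+t)!\,t!\sum_{|U|=s+t}\ \sum_{J\subset U,\,|J|=t}\lambda^U\lambda^J\sum_{j\in U\setminus J}x_j^2 .
\]
The same formula without the last sum gives $\E[W(A,B)]$. It remains to put $I=U\setminus J$.
\end{proof}

Fix $b\geq1$ with $2b<k$, and set
\[
\pi_j=\P_{b,b}(j\in I),\qquad\gamma_j=\P_{b,b}(j\in J),\qquad q_j=\P_{2b,0}(j\in I),
\]
\[
M_0=\sum_j\lambda_j(1-\pi_j-\gamma_j),\qquad M_1=\sum_j\lambda_j\pi_j .
\]
Observe that $\sum_j\pi_j=\sum_j\gamma_j=b$.

\begin{lemma}\label{lem:marginals}
If $\tr\Sigma=1$, then for every $j$,
\begin{gather}
q_j\geq\frac{\lambda_j}{\lambda_j+1/(2b)},\qquad
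\pi_j\geq(1-\gamma_j)\frac{\lambda_j}{\lambda_j+1/b},\label{eq:a}\\
(b+1)\lambda_j\pi_j\leq M_1,\label{eq:b}\\
\pi_jM_0\leq b\lambda_j.\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
Let $G_j(s,t)$ be the part of the sum $G(s,t)$ in which $j\notin I\cup J$. Removing one element of $I$ shows that $sG_j(s,t)\leq G_j(s-1,t)$, because the eigenvalues sum to $1$. Thus $\P_{s,t}(j\in I)\geq s\lambda_j\P_{s,t}(j\notin I\cup J)$, which gives \eqref{eq:a}.

Next, $\lambda_j\pi_jG(b,b)=\lambda_j^2G_j(b-1,b)$ is the part of the sum $G(b-1,b+1)$ in which $j\in J$. Each of these parts is at most $G(b-1,b+1)$, and they add up to $(b+1)G(b-1,b+1)$. This proves \eqref{eq:b}.

Finally, $M_0G(b,b)=(b+1)G(b+1,b)$ and $\pi_jG(b,b)\leq\lambda_jG(b-1,b)$. So \eqref{eq:c} follows from
\begin{equation}\label{eq:newton}
(b+1)\,G(b-1,b)\,G(b+1,b)\leq b\,G(b,b)^2 .
\end{equation}
Newton's inequalities \cite{HLP} imply that a polynomial $\sum_sc_sx^s$ with nonnegative coefficients and only real roots satisfies $(s+1)c_{s-1}c_{s+1}\leq sc_s^2$. Hence it suffices to show that $g(x)=\sum_sG(s,b)x^s$ has only real roots. We use a standard argument on stable polynomials \cite{Wagner}. The number $g(x)$ is the coefficient of $y^b$ in $\prod_j(1+\lambda_jx+\lambda_j^2y)$. If $\operatorname{Im}x>0$, all the roots in $y$ of this product lie in the open lower half-plane. By the Gauss--Lucas theorem, so do those of its $b$-th derivative in $y$, and therefore $g(x)\neq0$. Conjugation excludes roots with $\operatorname{Im}x<0$, and \eqref{eq:newton} follows.
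\end{proof}

For later use, we define the \emph{kurtosis} of an admissible family by
\[
\kappa_T=\frac{\E\big[(T_a(Z)-\E[T_a(Z)\mid a])^4\big]}{D_T^2}\in[1,\infty].
\]

\begin{theorem}\label{th:upper}
Let $3\leq m\leq k$. There is a distance-based family $T$ on $\R^k$ with $m$ anchors, depending only on $k$ and $m$, with the following property. For every code whose output has a finite nonsingular covariance, $T$ is admissible and, for every $\bu$,
\[
\frac1{320}\,\frac mk\,\tau_{\bu}^2\;\leq\;\tau_{\bu}(T)\;\leq\;72\sqrt{\frac km}\,\tau_{\bu}.
\]
Moreover, $\E[T_a(Z)^4]<\infty$ if $\E|Z|^4<\infty$, and $\kappa_T\leq3^m$ if $Z$ is Gaussian.
\end{theorem}

\begin{proof}
The vectors $y_i=(a_{2i-1}-a_{2i})/\sqrt2$ are i.i.d.\ and symmetric, with second moment matrix $\Sigma$. We take $T_a(x)=\langle v,x-a_m\rangle$, where $v$ is a positively homogeneous function of the $y_i$ that does not involve $a_m$. By homogeneity, we may assume that $\tr\Sigma=1$. The diagonal entries $\delta_j$ of $\Delta_{\bu}$ then satisfy $0\leq\delta_j\leq\lambda_j$ and $\sum_j\delta_j=\tau_{\bu}$.

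If $m\leq10$, take $v=y_1$. By \eqref{eq:linear}, $\tau_{\bu}(T)=\sum_j\lambda_j\delta_j/\sum_j\lambda_j^2$. This is at least $\sum_j\delta_j^2\geq\tau_{\bu}^2/k$, and at most $\tau_{\bu}(\sum_j\lambda_j^2)^{-1/2}\leq\sqrt k\,\tau_{\bu}$. The fourth moment claim is clear, and $\kappa_T\leq9$ for a Gaussian output. From now on, $m\geq11$.

\emph{Construction.} Set $b=\lfloor(m-1)/10\rfloor\geq m/20$ and $\eta=\sqrt{b/k}$. Distribute $y_1,\dots,y_{5b}$ into matrices $A$, $B$ and $C$ with $2b$, $b$ and $2b$ columns. Let $\omega=W(A,B)\det(C^\top C)$. If $\omega=0$, put $v=0$. Otherwise, let $o_A$ and $o_C$ be the first columns of $A(A^\top A)^{-1/2}$ and $C(C^\top C)^{-1/2}$, and put
\[
v=\sqrt\omega\,\big(\Pi_{A,B}\,o_A+\sqrt\eta\,o_C\big).
\]
This vector is invariant under translations and commutes with orthogonal maps. By Hadamard's inequality, $|v|^2\leq4\prod_i|y_i|^2$, which gives both integrability claims.

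The columns of $A(A^\top A)^{-1/2}$ form an orthonormal basis of $\Span A$. Permuting the columns of $A$ permutes this basis and leaves $\omega$ and $\Pi_{A,B}$ unchanged. The same holds for $C$. The cross terms in $\E[vv^\top]$ vanish by the symmetry $C\mapsto-C$. Hence, by Lemma \ref{lem:volume},
\begin{equation}\label{eq:K}
\E[vv^\top]=\frac1{2b}\E\big[\omega(\Pi_{A,B}+\eta\Pi_C)\big]=\frac{\E[\omega]}{2b}\diag(K_j),\qquad K_j=\pi_j+\eta q_j\in(0,2].
\end{equation}
So $T$ is admissible and $\tau_{\bu}(T)=\sum_jK_j\delta_j/\sum_jK_j\lambda_j$.

We shall use the following consequence of the Cauchy--Schwarz inequality. If $0\leq x_j\leq\lambda_j$, $c>0$ and $S\subset\{1,\dots,k\}$, then
\begin{equation}\label{eq:CS}
\sum_{j\in S}\frac{x_j\lambda_j}{\lambda_j+c}\geq\sum_{j\in S}\frac{x_j^2}{x_j+c}\geq\frac{(\sum_{j\in S}x_j)^2}{1+c|S|}.
\end{equation}

\emph{Upper bound.} Since $16\sqrt{20}\leq72$, it is enough to show that $\max_jK_j\leq(16/\eta)\sum_jK_j\lambda_j$.

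If $\lambda_1+\dots+\lambda_{2b}\geq1/2$, then \eqref{eq:a} and \eqref{eq:CS} give $\sum_jq_j\lambda_j\geq1/8$. Thus $\sum_jK_j\lambda_j\geq\eta/8$, which suffices.

Otherwise $M_0\geq1/2$, because $I\cup J$ has $2b$ elements. By \eqref{eq:c},
\[
M_1\geq\frac1{2b}\sum_j\pi_j^2\geq\frac b{2k}=\frac{\eta^2}2 .
\]
Multiplying \eqref{eq:b} by \eqref{eq:c} gives $\pi_j^2\leq2M_1$. Therefore
\[
\frac{K_j}{\sum_iK_i\lambda_i}\leq\frac{\sqrt{2M_1}+\eta}{M_1}\leq\frac4\eta .
\]

\emph{Lower bound.} The set $S=\{j:\gamma_j>1/2\}$ has at most $2b$ elements. Let $\sigma=\sum_{j\in S}\delta_j$. By \eqref{eq:a} and \eqref{eq:CS},
\[
\sum_jK_j\delta_j\geq\eta\sum_{j\in S}q_j\delta_j+\sum_{j\notin S}\pi_j\delta_j
\geq\frac{\eta\sigma^2}2+\frac{(\tau_{\bu}-\sigma)^2}{2(1+k/b)}\geq\frac{\eta^2\tau_{\bu}^2}8 .
\]
As $\sum_jK_j\lambda_j\leq2$ and $\eta^2\geq m/(20k)$, the claim follows.

\emph{Kurtosis.} For a Gaussian output, $\kappa_T=3\E[(v^\top\Sigma v)^2]/\E[v^\top\Sigma v]^2$. Set $Q=\omega\tr(\Sigma(\Pi_{A,B}+\eta\Pi_C))$. Then $v^\top\Sigma v\leq2Q$, and $\E[Q]=2b\,\E[v^\top\Sigma v]$ by \eqref{eq:K}. By \eqref{eq:wedge}, $Q$ is a nonnegative quadratic form in each $y_i$ separately. The second moment of such a form in one centered Gaussian vector is at most three times its squared mean. Integrating the $y_i$ one at a time yields $\E[Q^2]\leq3^{5b}\E[Q]^2$. Hence $\kappa_T\leq48b^23^{5b}\leq3^{10b}\leq3^m$.
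\end{proof}

In particular, the central limit theorem of \cite{GKLM} applies to this family when $\E|Z|^4<\infty$.

\subsection{Exact recovery}

\begin{proposition}\label{prop:exact}
Consider the codes with values in $\R^k$ and finite nonsingular covariance. There is a distance-based family with $m\geq1$ anchors that is admissible and satisfies $\tau_{\bu}(T)=\tau_{\bu}$ for all these codes and all $\bu$ if and only if $m\geq k+1$.
\end{proposition}

\begin{proof}
Let $m\geq k+1$. Let $\bar a$ be the mean of the anchors and $M=\sum_i(a_i-\bar a)(a_i-\bar a)^\top$. In \eqref{eq:linear}, take $v=M^{-1/2}(a_1-\bar a)$ if $M$ is invertible, and $v=0$ otherwise. Then $|v|\leq1$. By exchangeability, $K=m^{-1}\P(\det M\neq0)\,\mathrm{Id}$. This probability is positive because the support of $Z$ affinely spans $\R^k$.

Conversely, suppose that a suitable family exists with $m\leq k$. By admissibility, there are $a^*$, $x$ and $x'$ with $T_{a^*}(x)\neq T_{a^*}(x')$. The points $a_i^*$ lie in an affine hyperplane. Let $z\neq z'$ be mirror images in this hyperplane. Choose a finite, affinely spanning set $\mathcal F$ containing all these points, and a law $\mu$ whose support is $\mathcal F$.

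For distinct $y,y'\in\mathcal F$ and small $\theta>0$, write $\mu=(1-\theta)\nu+\theta(\delta_y+\delta_{y'})/2$ with $\nu$ a probability measure. Let $X_1$ select the component of this mixture and supply a draw from $\nu$, and let $X_2$ choose between $y$ and $y'$. For this code, $\tau_2(T)=\tau_2$ reads
\[
\frac{\E[(T_a(y)-T_a(y'))^2]}{|y-y'|^2}=\frac{D_T}{\tr\Sigma}.
\]
The left-hand side is a homogeneous polynomial of degree $m$ in the masses of $\mu$, and the right-hand side does not depend on $(y,y')$. So the polynomials attached to $(x,x')$ and $(z,z')$ coincide. The coefficient of $\prod_i\mu(\{a_i^*\})$ is a sum of squares over the reorderings of $a^*$. It is positive for $(x,x')$ and zero for $(z,z')$, a contradiction.
\end{proof}

\subsection{Comments}

The codes of Theorem \ref{th:lower} do not depend on the family. Tuning a bandwidth, or even choosing $T$ with full knowledge of the code, is therefore of no help. The bounds compare numerators with denominators linearly, so they also hold when these quantities are summed over several families with $m$ anchors.

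On an equilateral set, $\tau_{\bu}=\P(Z\neq Z^{\sim\bu})/\P(Z\neq Z')$. This is also the total kernel (MMD) index of \cite{DV}, whenever it is defined and the kernel is a function of the distance. Theorem \ref{th:lower} and Corollary \ref{cor:hilbert} thus separate the anchor-based indices from these kernel indices as well.

\section{Applications in classical frameworks}\label{sec:appli}

\subsection{A linear Gaussian model}

The inflation found in Theorem \ref{th:lower} does not require atoms or ties. Let $X_1$ and $X_2$ be standard Gaussian vectors in $\R^r$ and $\R^{k-r}$. For $t\geq1$, consider
\begin{equation}\label{eq:gauss}
Z=(\sqrt\alpha\,X_1,\,X_2)\in\R^k,\qquad\alpha=t\sqrt{k/r}.
\end{equation}

\begin{theorem}\label{th:gauss}
Let $m\geq1$ and $16m\leq r\leq k/2$. For the code \eqref{eq:gauss}, every admissible distance-based family with $m$ anchors satisfies
\[
\tau_1\leq2t\sqrt{\frac rk},\qquad\text{whereas}\qquad
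\tau_1(T)\geq1-\frac{36}{t^2}-2\sqrt{\kappa_T}\,e^{-r/64}.
\]
\end{theorem}

\begin{proof}
The first bound follows from $\tau_1=\alpha r/(\alpha r+k-r)$. For the second, we may assume that $\kappa_T<\infty$. We use the classical combination of the Cram\'er--Rao and Poincar\'e inequalities. Set
\[
F_a(z)=\E[T_a(Z)\mid a,X_2=z],\qquad V_a(z)=\Var(T_a(Z)\mid a,X_2=z).
\]
Then $(1-\tau_1(T))D_T=\E[\Var(F_a(X_2)\mid a)]$.

\emph{Step 1: typical anchors.} Let $A$ be the matrix whose columns are the anchors, and let $A_1$ and $A_2$ be its first $r$ and last $k-r$ rows. For an $n\times m$ standard Gaussian matrix with $n\geq m$, the extreme singular values satisfy \cite[Theorem II.13]{DS}
\[
\P(s_{\min}\leq\sqrt n-\sqrt m-x)\leq e^{-x^2/2},\qquad
\P(s_{\max}\geq\sqrt n+\sqrt m+x)\leq e^{-x^2/2}.
\]
With $x=\sqrt r/4$, the event
\[
\mathcal G=\big\{s_{\min}(A_1)\geq\sqrt{\alpha r}/2,\ s_{\max}(A_2)\leq2\sqrt k\big\}
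\]
satisfies $\P(\mathcal G^c)\leq2e^{-r/32}$.

\emph{Step 2: a gradient bound.} Fix $a\in\mathcal G$, and write $A_1=OM$, where $O$ has $m$ orthonormal columns and $M$ is invertible. The variables
\[
\xi=\sqrt\alpha\,O^\top X_1\sim\mathcal N(0,\alpha\,\mathrm{Id}_m),\qquad
R=\alpha|X_1|^2-|\xi|^2\sim\alpha\chi^2_{r-m}
\]
are independent. Call their densities $\varphi$ and $h$. Put $\Gamma=(M^\top)^{-1}A_2^\top$, whose operator norm satisfies $\|\Gamma\|^2\leq16k/(\alpha r)$.

The distances from $Z$ to the anchors are determined by $A^\top Z$ and $|Z|^2$. Hence $T_a(Z)=\Psi(\zeta,\rho)$ for a Borel function $\Psi$, where
\[
\zeta=\xi+\Gamma X_2,\qquad\rho=|\xi|^2+R+|X_2|^2 .
\]
Given $X_2=z$, the pair $(\zeta,\rho)$ has density $\varphi(\zeta-\Gamma z)\,h(\rho-|\zeta-\Gamma z|^2-|z|^2)$. It is $C^1$ in $z$ because $r-m>4$. With $\psi=h'(R)/h(R)$, its score with respect to $z$ is
\[
\mathsf s_z=(\alpha^{-1}+2\psi)\Gamma^\top\xi-2\psi z .
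\]
Since $\psi=(r-m-2)/(2R)-1/(2\alpha)$, the inverse moments of the chi-squared law give
\[
\E[\psi]=0,\qquad\E[\psi^2]=\frac1{2\alpha^2(r-m-4)}\leq\frac1{\alpha^2r}=\frac1{t^2k}.
\]
So $\mathsf s_z$ is centered and, for every unit vector $e$,
\[
\E[\langle e,\mathsf s_z\rangle^2]
=\alpha|\Gamma e|^2\big(\alpha^{-2}+4\E[\psi^2]\big)+4\E[\psi^2]\langle e,z\rangle^2
\leq\frac1{t^2}\Big(20+\frac{4|z|^2}k\Big).
\]
If $\Psi$ is bounded, Fubini's theorem shows that $F_a$ is locally Lipschitz, with $\nabla F_a(z)=\E[\Psi(\zeta,\rho)\mathsf s_z\mid X_2=z]$ almost everywhere. By the Cauchy--Schwarz inequality,
\[
|\nabla F_a(z)|^2\leq t^{-2}(20+4|z|^2/k)\,V_a(z).
\]
The Gaussian Poincar\'e inequality $\Var F(X_2)\leq\E|\nabla F(X_2)|^2$ (see \cite{BLM}) now yields
\begin{equation}\label{eq:poincare}
\Var(F_a(X_2)\mid a)\leq\frac1{t^2}\,\E\Big[\Big(36+\frac4k(|X_2|^2-4k)_+\Big)V_a(X_2)\Bigm| a\Big].
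\end{equation}
Truncating $\Psi$ does not increase conditional variances. So \eqref{eq:poincare} extends to square integrable $\Psi$ by convergence in $L^2$.

\emph{Step 3: integration over the anchors.} We have $\E[V_a(X_2)]\leq D_T$. By Jensen's inequality, both $\E[V_a(X_2)^2]$ and $\E[\Var(T_a(Z)\mid a)^2]$ are at most $\kappa_TD_T^2$. Furthermore, $x_+^2\leq32e^{x/4}$ and $\E[e^{|X_2|^2/4}]\leq2^{k/2}$, so that
\[
\E\big[(|X_2|^2-4k)_+^2\big]\leq32e^{-k/2}.
\]
Use \eqref{eq:poincare} on $\mathcal G$, and $\Var(F_a(X_2)\mid a)\leq\Var(T_a(Z)\mid a)$ on $\mathcal G^c$. The Cauchy--Schwarz inequality gives
\[
1-\tau_1(T)\leq\frac{36}{t^2}+\sqrt{\kappa_T}\Big(\frac{4\sqrt{32}}k\,e^{-k/4}+\sqrt2\,e^{-r/64}\Big).
\]
As $k\geq2r\geq32$, the last bracket is at most $2e^{-r/64}$.
\end{proof}

\begin{rmk}
If $\kappa_T\leq3^m$ and $k\geq340m$, the choice $t=12$ and $r=170m$ gives $\tau_1(T)\geq1/2$, while $\tau_1=O(\sqrt{m/k})$. For $m\geq3$, Theorem \ref{th:upper} shows that this order is sharp among families with kurtosis at most $3^m$.

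The kurtosis term cannot be dropped. Indeed, take
\[
T_a(x)=\ind_{\{|a_1-a_2|\leq h\}}\langle a_1-a_2,x-a_3\rangle .
\]
The density of $a_1-a_2$ is continuous and positive at $0$. Hence, in \eqref{eq:linear}, $K/\tr K\to\mathrm{Id}/k$ as $h\to0$, and $\tau_1(T)\to\tau_1$. Section \ref{ssec:calls} bounds from below the price of relying on such rare configurations of anchors.
\end{rmk}

\subsection{The ball and lens indices}

\begin{corollary}\label{cor:ball}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all large $k$, a code of the form \eqref{eq:gauss} satisfies $\tau_1\leq C_\varepsilon k^{-1/2}$, while $\tau_1(T)\geq1-\varepsilon$ for both the ball and the lens families.
\end{corollary}

\begin{proof}
For indicator functions, $\kappa_T\leq1/D_T$. For balls, $\E[T_a(Z)\mid a]$ is uniform on $[0,1]$, so that $D_T=1/6$.

For lenses, $D_T$ is the probability that $a_1a_2$ is the longest side of the triangle $a_1a_2Z$ but not of the triangle $a_1a_2Z'$. Five independent copies of $Z$ form ten triangles, each with a unique longest side almost surely, and every edge belongs to three triangles. Since $3$ does not divide $10$, some edge is the longest side of exactly one or two of its triangles. So at least $4$ of the $120$ ordered quadruples realize the event, and $D_T\geq1/30$.

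In both cases $\kappa_T\leq30$. Apply Theorem \ref{th:gauss} with $t$ and $r$ large enough, depending only on $\varepsilon$.
\end{proof}

\subsection{The number of calls to the code}\label{ssec:calls}

The procedure of \cite{GKLM} uses $N\geq m+2$ Pick-Freeze pairs, whose first components $Z_1,\dots,Z_N$ are independent copies of $Z$. Its unbiased estimator of $D_T$, written $U_{3,N}-U_{4,N}$ there, equals
\[
\widehat D_N=\frac{(N-m-2)!}{N!}\sum\frac12\Big(T_{Z_{i_1},\dots,Z_{i_m}}(Z_{i_{m+1}})-T_{Z_{i_1},\dots,Z_{i_m}}(Z_{i_{m+2}})\Big)^2,
\]
where the sum runs over the tuples of distinct indices.

\begin{corollary}\label{cor:calls}
Let $T$ be a distance-based family on $\R^k$ with $m\geq1$ anchors, let $N\geq m+2$ and let $\Lambda\geq1$. Assume that, for every code of the form \eqref{eq:gauss}, $T$ is admissible,
\[
\tau_1(T)\leq\Lambda\tau_1\qquad\text{and}\qquad\Var(\widehat D_N)\leq D_T^2 .
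\]
Then $N\geq\exp\big(ck/(\Lambda^2m)\big)$, where $c>0$ is an absolute constant.
\end{corollary}

\begin{proof}
The terms of $\widehat D_N$ are nonnegative, so we may discard the cross terms in its square:
\[
2D_T^2\geq\E[\widehat D_N^2]\geq\frac{\E[(T_a(Z)-T_a(Z'))^4]}{4N^{m+2}}\geq\frac{\kappa_TD_T^2}{2N^{m+2}}.
\]
Thus $\kappa_T\leq4N^{m+2}$ for all these codes. Take $t=12$ and
\[
r=\lceil32(m+2)\log N+64\log16\rceil,
\]
so that $16m\leq r\leq275\,m\log N$. If $r\leq k/2$, Theorem \ref{th:gauss} gives $1/2\leq\tau_1(T)\leq24\Lambda\sqrt{r/k}$, that is, $r\geq k/(48\Lambda)^2$. This inequality also holds if $r>k/2$. The result follows with $c=10^{-6}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For distance-based test functions, the ratio $m/k$ governs what a general metric space index can say about the mean squared displacement of a Euclidean output. For $3\leq m\leq k/4$, the bounds \eqref{eq:envelope} are optimal up to constants, and in infinite dimension no fixed number of anchors gives any such guarantee. This is compatible with the use of these indices as measures of distributional dependence, but it limits their use for deciding which inputs to freeze.

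We have not optimized the constants, and we do not claim that the bound of Corollary \ref{cor:calls} is sharp. The optimal family is affine in the output, so it does not characterize independence. Whether a guarantee similar to \eqref{eq:envelope} holds on every metric space with $k+1$ points is left open.

\end{document}
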